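# WORST-CASE LOSSES FOR FINITE-STEP TRANSFER: RIGIDITY AND CARTAN'S CUBICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a Lipschitz Hessian, the error of a quadratic model in comparing two stochastic updates is bounded by a Wasserstein distance in a cubic action metric. The bound is exact for two deterministic updates. We ask which losses and which update laws attain it. Equality at one pair of updates, at an angle strictly between 0° and 60°, determines the loss on the plane they span. If one law has a density and an optimal coupling gives such pairs positive mass, equality determines the loss everywhere. Its Taylor remainder must then be a multiple of the zonal cubic or of one of Cartan's four cubics, which exist only in dimensions 5, 8, 14 and 26. This rigidity extends to every higher order and fails one order lower. For two preconditioners applied to a nondegenerate Gaussian gradient, the bound is sharp exactly when they are proportional. Nevertheless, it can remain sharp on order $d^2$ paired replicates at such angles in dimension $d$, and that order is optimal.

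## 1 INTRODUCTION

Two preconditioners at a common training state produce two random updates $S_0,S_1$, with laws $\mu_0,\mu_1$. A quadratic model ranks them, and its remainder $\rho$ decides whether the ranking is correct. For an $L_H$-Lipschitz Hessian, Anonymous (2026) introduces a cubic action metric $d_3$ and proves

$$|\mathbb E\rho(S_1)-\mathbb E\rho(S_0)|\le \frac{L_H}{6}\,W_{1,d_3}(\mu_0,\mu_1). \tag{1}$$

That work shows that (1) is exact for point masses and leaves it as an upper bound for general laws. We study the equality case: what must a loss look like to be worst for many pairs of updates at once?

One might expect considerable freedom, since Hessian-Lipschitz functions need not be analytic. However, a worst-case remainder uses its entire third-derivative allowance in three coplanar directions. These constraints propagate from one point to a plane, and from sufficiently many planes to the whole space. The resulting polynomials are those that define isoparametric hypersurfaces, the hypersurfaces of a sphere with constant principal curvatures.

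Our contributions are as follows:

- **Rigidity.** A remainder that attains Taylor's gradient bound in nonradial directions on a set of positive measure is a homogeneous polynomial. No additional smoothness is assumed.
- **Equality cases.** We identify the worst-case losses in (1), and in its higher-order analogues, with a known family of polynomials.
- **Strictness.** We show that the bounds have slack for losses bounded below, for common-random-number (CRN) couplings, and for Gaussian update laws, apart from stated exceptions.
- **A sample threshold.** The number of paired replicates needed to expose this slack almost surely has worst-case order $d^2$.

## 2 THE LAW-LEVEL TRANSFER MODULUS

Fix $d\ge2$, an integer $p\ge3$, and the open Euclidean ball $B_R\subset\mathbb R^d$ centered at zero, where $0<R\le\infty$. Let $\mathcal F_p(R)$ consist of the $f\in C^{p-1}(B_R)$ satisfying

$$D^kf(0)=0\quad(0\le k<p),\qquad \|D^{p-1}f(x)-D^{p-1}f(y)\|_{\rm op}\le p!\,|x-y|.$$

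For $p=3$ and $L_H>0$, these are exactly the normalized remainders $6\rho/L_H$.

A *form* is a homogeneous polynomial, of degree $p$ unless stated otherwise. A symmetric multilinear map on Euclidean space attains its operator norm on the diagonal (Banach, 1938). Hence a form $\Phi$ belongs to $\mathcal F_p(\infty)$ exactly when $|\Phi(x)|\le|x|^p$.

Taylor's formula gives

$$\langle\nabla f(x),v\rangle=\int_0^1\frac{(1-t)^{p-3}}{(p-3)!}\,D^{p-1}f(tx)[x,\dots,x,v]\,dt. \tag{2}$$

Thus $|\nabla f(x)|\le p|x|^{p-1}$ and $|f(x)|\le|x|^p$. Integrating along paths yields $f(y)-f(x)\le d_p(x,y)$, where $d_p$ is the path metric with weight $p|x|^{p-1}$. In the radial coordinate $|x|^p$ this is a cone metric, so

$$d_p(x,y)^2=|x|^{2p}+|y|^{2p}-2|x|^p|y|^p\cos\min\{p\theta,\pi\}, \tag{3}$$

where $\theta$ is the angle between $x$ and $y$. We say that $f$ *saturates* $(x,y)$ if $f(y)-f(x)=d_p(x,y)$.

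For laws on $B_R$ with finite $p$th moments and a coupling $\gamma$, define

$$Z_p=\max_{f\in\mathcal F_p(R)}\int f\,d(\mu_1-\mu_0),\qquad C_p(\gamma)=\int d_p\,d\gamma.$$

The maximum exists by Arzelà–Ascoli and dominated convergence. The exact worst-case error in (1) is $L_HZ_3/6$, and $Z_p\le W_{1,d_p}\le C_p(\gamma)$.

Call $\gamma$ *sharp* if $Z_p=C_p(\gamma)$. Equivalently, some $f$ saturates $\gamma$-almost every pair, in which case every maximizer does. Optimal couplings exist (Villani, 2009, Theorem 4.1), so $Z_p=W_{1,d_p}$ exactly when a sharp coupling exists.

### 2.1 TURNING PAIRS AND OBLIQUE POINTS

A pair of nonzero vectors *turns* if $0<\theta<\pi/p$. For all other pairs, (3) reduces to $\big||y|^p-|x|^p\big|$ or $|x|^p+|y|^p$. Turning pairs are therefore where the metric improves on one-dimensional Taylor bounds. A coupling *turns* if it gives these pairs positive mass.

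For a turning pair, identify its span isometrically with $\mathbb C$ so that $y^p-x^p>0$, and put $K_{x,y}(z)=\operatorname{Re}z^p$. Extend $K_{x,y}$ to $\mathbb R^d$ by orthogonal projection. This form saturates the pair and depends continuously on it.

The shortest path from $x$ to $y$ is a preimage of the segment $[x^p,y^p]$, and is nowhere radial. The gradient of any saturating $f$ must point along this path and have maximal norm. In particular,

$$\nabla f(x)=\nabla K_{x,y}(x). \tag{4}$$

Call $x$ *oblique* for $f$ if $|\nabla f(x)|=p|x|^{p-1}$ and $x,\nabla f(x)$ are linearly independent. Write $O(f)$ for the set of oblique points and $\Pi_x=\operatorname{span}(x,\nabla f(x))$. By (4), saturation of a turning pair makes $x$ oblique, with $\Pi_x=\operatorname{span}(x,y)$.

## 3 RIGIDITY OF WORST-CASE REMAINDERS

### 3.1 FROM ONE POINT TO THE WHOLE SPACE

A form is *eikonal* if $|\nabla\Phi|^2=p^2|x|^{2p-2}$, and *nonradial* if $\Phi\ne\pm|x|^p$. Eikonal forms belong to $\mathcal F_p(\infty)$ by Euler's identity.

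**Theorem 1 (Rigidity).** *Let $f\in\mathcal F_p(R)$, with $p\ge3$.*

*(i) For each $x\in O(f)$, there is a linear isometry $\Pi_x\cong\mathbb C$ under which $f=\operatorname{Re}z^p$ on all of $\Pi_x\cap B_R$.*

*(ii) A single form $\Phi\in\mathcal F_p(\infty)$ agrees with $f$ on all these sections. If $R=\infty$, it can be chosen to agree with $f$ on the linear span of $O(f)$.*

*(iii) If $O(f)$ has positive Lebesgue measure, then $f$ is a nonradial eikonal form on all of $B_R$.*

Supplement A proves (i) by trapping $f$ between two one-sided Taylor comparisons. Part (ii) uses the fact that a 1-Lipschitz function with slope one along an entire line is affine.

The threshold $p\ge3$ is necessary. The function $\sum_i x_i|x_i|$ satisfies the definition of $\mathcal F_2(\infty)$ and is oblique wherever the coordinates have both signs, but it is not a polynomial.

### 3.2 EQUALITY IN THE TRANSPORT BOUND

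**Theorem 2 (Sharp couplings).** *Let $\gamma$ couple $\mu_0$ and $\mu_1$.*

*(a) If almost every pair turns, then $\gamma$ is sharp if and only if a form in $\mathcal F_p(\infty)$ saturates almost every pair.*

*(b) If $\mu_0$ has a density and $\gamma$ turns, then $\gamma$ is sharp if and only if a nonradial eikonal form saturates almost every pair. That form is the unique maximizer in $Z_p$. Every nonradial eikonal form arises in this way.*

*(c) If $\gamma$ is sharp and does not turn, and $\mu_1-\mu_0$ has full support in $B_R$, then every maximizer is $|x|^p$ or $-|x|^p$.*

*Proof.* Part (a) follows from Theorem 1(ii).

In (b), sufficiency is immediate. If $\gamma$ is sharp, every maximizer has $\mu_0(O(f))>0$, so Theorem 1(iii) applies. By (4), any two maximizing forms have equal gradients on a set of positive measure, so they coincide.

To realize a given $\Phi$, let $\mu_0$ be uniform on a small closed ball in $\{|\Phi|<|x|^p\}\cap B_R$. Its points are oblique. Move each for a short time $\tau$ along $\nabla\Phi/|\nabla\Phi|^2$. In the plane given by Theorem 1(i), the endpoint satisfies $y^p=x^p+\tau$, with $x^p$ nonreal. Thus the pair turns and is saturated.

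For (c), let $f$ saturate a nonturning pair $x\ne y$. If $d_p(x,y)=|x|^p+|y|^p$, both endpoints lie in $N=\{z:|f(z)|=|z|^p\}$. Otherwise they lie on one ray, and their gradients are radial and maximal. Equality in (2), integrated along the ray, again places both in $N$. Hence $\mu_1-\mu_0$ vanishes outside the relatively closed set $N$, so $N=B_R$. The punctured ball is connected, which fixes the sign. ∎

Eikonal forms have been classified. On the unit sphere, a nonradial one is $\pm T_{p/k}\circ\Psi$, where $T_j$ is the Chebyshev polynomial and $\Psi$ is a Cartan–Münzner polynomial of degree $k\in\{1,2,3,4,6\}$ dividing $p$ (Tkachev, 2012, Theorem 1.4). For $p=3$, the eikonal forms are exactly those in the last two rows below, up to orthogonal equivalence (Tkachev, 2010, Theorem 1.1).

| Type | Normalized remainder | Dimension |
|---|---|---|
| Radial | $\pm\lvert x\rvert^3$ | any |
| Zonal | $x_1^3-3x_1(x_2^2+\dots+x_d^2)$ | any |
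| Cartan | $\sqrt6\operatorname{tr}X^3$ | 5, 8, 14, 26 |

Here $X$ is a traceless Hermitian $3\times3$ matrix over the reals, complexes, quaternions or octonions. Powers are Jordan powers, and $|X|^2=\operatorname{tr}X^2$.

**Corollary 1 (The cubic list).** *Suppose $\mu_0$ has a density and $\mu_1-\mu_0$ has full support in $B_R$. Then (1) is attained if and only if, in some orthonormal coordinates, a function in the table saturates almost every pair of some coupling.*

This follows from Theorem 2 once $|x|^3\in\mathcal F_3(\infty)$. Its third derivative in a unit direction $v$ is $9c-3c^3$, where $c=\langle x,v\rangle/|x|$, and this lies in $[-6,6]$.

## 4 CONSEQUENCES FOR FROZEN GEOMETRIES

Throughout this section $p=3$ and $R=\infty$.

### 4.1 LOSSES BOUNDED BELOW

**Proposition 1.** *Fix a second-order jet, $L_H>0$, a number $F_*$, and a turning coupling $\gamma$. There is $\delta>0$ such that every loss $F\ge F_*$ with this jet and a globally $L_H$-Lipschitz Hessian satisfies*

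$$|\mathbb E\rho(S_1)-\mathbb E\rho(S_0)|\le L_HC_3(\gamma)/6-\delta.$$

Otherwise, compactness gives such a loss attaining equality. By Theorem 1(i), its restriction to a plane is a quadratic plus $\pm L_H\operatorname{Re}z^3/6$, which is unbounded below. In particular, the exact endpoint modulus at a turning pair is strictly improvable for nonnegative losses.

### 4.2 POPULATION LAWS

Let $S_j=-\eta_jP_jg$, where $P_j\succ0$, $\eta_j>0$, and $g$ has a finite third moment. The CRN coupling uses the same $g$ in both updates.

**Theorem 3 (Strictness).**

*(a) If $g$ has a density and the CRN coupling turns, then it is not sharp.*

*(b) Two nondegenerate Gaussian laws satisfy $Z_3=W_{1,d_3}$ if and only if one is the image of the other under $x\mapsto cx$ for some $c>0$. For the update laws of a nondegenerate Gaussian $g$, this holds exactly when $P_1$ is proportional to $P_0$.*

Thus, for such gradients, (1) is attained only when the candidates have the same geometry. Supplement B proves the theorem by excluding the eikonal cubics.

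### 4.3 PAIRED REPLICATES

Let $\widehat\gamma_n$ be the empirical coupling of $n$ independent CRN pairs. It is sharp when one loss is worst for every replicate.

**Theorem 4 (Quadratic sample threshold).**

*(a) If $g$ has a density, then almost surely $\widehat\gamma_n$ is not sharp whenever more than $d(d+1)/2$ of its pairs turn.*

*(b) Let $m\ge3$, $d=36m(36m+1)$ and $n=m^4\ge(d/1332)^2$. There are $P_0,P_1\succ0$ such that, for standard Gaussian $g$ and $\eta_0=\eta_1=1$, with positive probability all $n$ pairs turn and $\widehat\gamma_n$ is sharp.*

Supplement C proves (b) by constructing a cubic with $3n$ global maxima on the sphere. They form $n$ coplanar triples that can be moved independently.

## 5 RELATED WORK AND LIMITATIONS

The metric $d_3$, its closed form, the bound (1), and endpoint attainment by cubics are due to Anonymous (2026). We add necessity of polynomial extremals and equality conditions for laws.

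The closest mathematical work starts with polynomials. Tkachev's classifications build on Cartan (1939), Münzner (1980) and Wang (1987). Tkachev (2026) uses Kellogg's gradient inequality to show that Cartan's cubics minimize the ratio of uniform to $L^2$ norm among harmonic cubics, and relates them to the Bernstein–Szegő equality case. Neither the classification nor this link to polynomial inequalities is ours. Theorem 1 derives polynomiality, homogeneity and the global eikonal equation from a derivative bound and equality on a measurable set.

The quantity $Z_p$ is a variant of Zolotarev's distance with a fixed jet. Bołbotowski & Bouchitté (2024; 2025) give an exact transport duality and sharp Wasserstein comparisons for the second-order Zolotarev distance. At that order, the rigidity proved here fails. De Philippis et al. (2026) prove unique continuation from sets of positive measure for elliptic differential inclusions, a related phenomenon in a different setting.

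The affine-function step in Supplement A is the classical Busemann-function argument from splitting theorems (Cheeger & Gromoll, 1971). The starting cubic in Supplement C comes from the construction of Motzkin & Straus (1965), in the cubic form used by Nesterov (2003).

Our gaps are qualitative, and we give no general formula for $Z_3$. Theorem 3(b) admits no uniform relative gap, because $Z_3/W_{1,d_3}\to1$ as two Gaussians concentrate at distinct points. We do not classify nonturning couplings without the support assumption. Theorem 4(b) gives positive probability for a designed pair of geometries and does not describe typical samples.

## 6 DISCUSSION AND CONCLUSION

Every pair of updates has a worst-case loss, but different pairs can seldom share one. A turning pair fixes the loss on a plane. Under global smoothness, turning pairs that span the space force a cubic remainder. A turning coupling with an absolutely continuous first marginal leaves at most two cubics up to orthogonal equivalence. For Gaussian updates from nonproportional preconditioners, an exact transfer certificate must therefore use more than the gradient bound behind $d_3$. Quantifying the available improvement remains open.

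## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been independently verified.

## REPRODUCIBILITY STATEMENT

No result relies on an experiment or computer calculation. The remaining proofs follow the references.

## SUPPLEMENT A: PROOF OF THEOREM 1

### A.1 Unique continuation

Let $\Phi\in\mathcal F_p(\infty)$ be a form, and set

$$M_\pm=\{a:|a|=1,\ \Phi(a)=\pm1\},\qquad \psi=f-\Phi.$$

Along any unit-speed line, $|f^{(p)}|\le p!$ almost everywhere. Therefore $\psi^{(p)}\le0$ along directions in $M_+$, and $\psi^{(p)}\ge0$ along directions in $M_-$.

Call a point of $B_R$ *flat* if $\psi$ and its derivatives through order $p-1$ vanish there. Applying Taylor's formula along two segments gives the following rule.

> **Comparison rule.** If $y\in B_R$ and both $y-sa$ and $y-tb$ are flat, where $a\in M_+$, $b\in M_-$ and $s,t\ge0$, then $\psi(y)=0$.

**Lemma 1.** *Suppose each of $M_+$ and $M_-$ meets every open hemisphere. If $\psi$ vanishes on a set of positive measure, then it vanishes on $B_R$.*

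*Proof.* Suppose $\psi$ has $p+1$ distinct zeros on a line with direction in $M_+$. Its $p$th divided difference at these points is zero. That divided difference is the integral of $\psi^{(p)}\le0$ against a B-spline, which is positive between the outermost points. Hence $\psi$ is a polynomial of degree less than $p$ on that interval, and so vanishes there.

Choose a basis $a_1,\dots,a_d$ from $M_+$. By continuity of translation in $L^1$, the zero set contains a grid

$$\Big\{x+\varepsilon\sum_i k_ia_i:\ k_i\in\{0,\dots,p\}\Big\}$$

for some $\varepsilon>0$. Applying the preceding observation in each direction fills a parallelepiped. Thus the interior $U$ of the zero set is nonempty.

If $U\ne B_R$, some open ball in $U$ has a boundary point $y\in B_R\setminus U$. Choose $a\in M_+$ and $b\in M_-$ having positive inner product with the ball's outward normal at $y$. For small $t>0$ and all $y'$ sufficiently near $y$, both $y'-ta$ and $y'-tb$ lie in the ball. The comparison rule gives $y\in U$, a contradiction. ∎

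### A.2 Part (i)

We use the Bernstein–Szegő inequality with its equality case (Borwein & Erdélyi, 1995, Theorem 5.1.3). A real trigonometric polynomial $Q$ of degree at most $k$ with $|Q|\le1$ satisfies $Q'^2+k^2Q^2\le k^2$. Equality at a point where $|Q|<1$ forces $Q(\theta)=\cos(k\theta-\beta)$ for some $\beta$.

Restrict $f$ to $\Pi_x\cong\mathbb C$, with $x=r>0$ and $\nabla f(x)=pr^{p-1}e^{i\beta}$. Obliqueness means $\sin\beta\ne0$. Put $k=p-1$. Equality in (2) and continuity give

$$D^kf(t)[1,\dots,1,e^{i\beta}]=p!\,t\qquad(0<t\le r).$$

The trigonometric polynomial

$$Q_t(\theta)=\frac{D^kf(t)[e^{i\theta},\dots,e^{i\theta}]}{p!\,t}$$

is bounded by one and satisfies $Q_t(0)\cos\beta+k^{-1}Q_t'(0)\sin\beta=1$. Bernstein–Szegő and Cauchy–Schwarz give $(Q_t(0),Q_t'(0)/k)=(\cos\beta,\sin\beta)$. The equality case then gives $Q_t(\theta)=\cos(k\theta-\beta)$.

Consequently $D^kf=D^k\Phi$ on $[0,r]$, where $\Phi(z)=\operatorname{Re}(e^{-i\beta}z^p)$. Integration from zero matches all lower derivatives, so every point of $[0,r]$ is flat.

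The sets $M_\pm$ are the vertices of regular $p$-gons. Since $p\ge3$, each meets every open semicircle. Choose $a\in M_+$ and $b\in M_-$ in the upper half-plane. Every point sufficiently near $r/2$ and above the real axis is reached from $[0,r]$ along both $a$ and $b$. The comparison rule gives $f=\Phi$ on an open set, and Lemma 1 extends this to the disk. Rotating the coordinate removes $\beta$. ∎

We will also use the following observation. If a function in $\mathcal F_p(R)$ equals $\operatorname{Re}z^p$ on a planar section through zero, its planar gradient already has maximal norm and is therefore its full gradient. Every point of the section with $\operatorname{Im}z^p\ne0$ is then oblique, with that same plane as $\Pi_z$.

### A.3 Part (ii)

First let $R=\infty$ and $V=\operatorname{span}O(f)$. By the observation, $V$ is the sum of the planes $\Pi_x$. It therefore has a basis of unit vectors $a$ such that $f(ta)=t^p$ for all real $t$.

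For each such $a$, the function $u=\partial_a^{p-1}f/p!$ is 1-Lipschitz and satisfies $u(ta)=t$. Hence

$$t-|y-ta|\le u(y)\le -t+|y+ta|.$$

Letting $t\to\infty$ gives $u(y)=\langle a,y\rangle$.

Thus $f|_V$ is a polynomial of degree at most $p$ in each basis coordinate separately. Repeated Lagrange interpolation makes it a polynomial. The bound $|f(y)|\le|y|^p$, at zero and at infinity, makes it homogeneous of degree $p$. Composing with orthogonal projection onto $V$ gives $\Phi$.

For finite $R$, Arzelà–Ascoli gives a subsequential limit $f_\infty\in\mathcal F_p(\infty)$ of $\varepsilon^{-p}f(\varepsilon\,\cdot)$ as $\varepsilon\downarrow0$. By (i), $f_\infty=f$ on every $\Pi_x\cap B_R$. Each $x\in O(f)$ is therefore oblique for $f_\infty$, with the same plane. Apply the global case to $f_\infty$. ∎

### A.4 Part (iii)

Take $\Phi$ from (ii). The polynomial $|\nabla\Phi|^2-p^2|x|^{2p-2}$ vanishes on $O(f)$, and hence identically. Thus $\Phi$ is eikonal. It is nonradial because it has oblique points.

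By Euler's identity, the oblique points of a nonradial eikonal form make up the dense open set $\{\Phi^2<|x|^{2p}\}$. By (i), each is within angle $\pi/p$ of both $M_+$ and $M_-$. By continuity, so is every nonzero vector. Since $\pi/p<\pi/2$ and $f=\Phi$ on $O(f)$, Lemma 1 gives $f=\Phi$ on $B_R$. ∎

## SUPPLEMENT B: PROOF OF THEOREM 3

### B.1 The CRN coupling

Write $S_1=AS_0$. The matrix $A=(\eta_1/\eta_0)P_1P_0^{-1}$ is diagonalizable with positive eigenvalues. Part (a) follows from the next lemma.

**Lemma 2.** *For each $f\in\mathcal F_3(\infty)$, the set of $x$ for which $(x,Ax)$ turns and is saturated by $f$ has Lebesgue measure zero.*

*Proof.* Otherwise, Theorem 1 makes $f$ an eikonal cubic $\Phi$. Put $J=|x|^6-\Phi^2$, which equals $(\operatorname{Im}z^3)^2$ on each $\Pi_x$.

For each saturated turning pair, $Ax\in\Pi_x$ and the difference of the complex cubes is real. Consequently

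$$x\wedge\nabla\Phi(x)\wedge Ax=0,\qquad J(Ax)=J(x).$$

These polynomial identities hold on a set of positive measure, hence everywhere.

Fix one such pair and its plane $\Pi$. The first identity, applied to the oblique points of $\Pi$, gives $A\Pi=\Pi$. The second shows that $A$ permutes the three lines in $\Pi\cap\{J=0\}$. Thus $A^6|_\Pi$ preserves each of three distinct lines and is scalar. Diagonalizability and positivity of the eigenvalues make $A|_\Pi$ scalar, so the pair does not turn. This is a contradiction. ∎

### B.2 Gaussian laws

A dilation is saturated by $|x|^3$ or $-|x|^3$, which proves sufficiency. For necessity, let $\mu_0\ne\mu_1$ have a sharp coupling $\gamma$. The function $\ell=\log(d\mu_1/d\mu_0)$ is a polynomial of degree one or two. Let $\ell_*\ne0$ be its leading homogeneous part.

*The coupling cannot turn.* Suppose it does, and take $\Phi$ from Theorem 2(b). Write $x\preceq y$ when $\Phi$ saturates $(x,y)$. This relation is closed and reflexive, and it is transitive by the triangle inequality.

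Fix $a\in M_+$ and set

$$U=\{x:|x|\ge T,\ \angle(x,a)\le\varepsilon\},\qquad U^+=\{y:x\preceq y\text{ for some }x\in U\}.$$

The set $U^+$ is $\sigma$-compact and contains $U$. By transitivity, $\gamma$ moves no mass out of it. Hence $\mu_1(U^+)\ge\mu_0(U^+)>0$, so $\ell\ge0$ somewhere in $U^+$.

If $x\in U$ and $x\preceq y$, then $|y|^3\ge\Phi(x)$, and (3) gives

$$|y|^3-|x|^3\cos\min\{3\theta,\pi\}\le d_3(x,y)\le|y|^3-\Phi(x).$$

As $\varepsilon\to0$, the ratio $\Phi(x)/|x|^3$ tends to one uniformly on $U$, so $\theta\to0$. Letting also $T\to\infty$, the points of $U^+$ tend to infinity in direction $a$. Thus $\ell_*(a)\ge0$. Exchanging the laws and replacing $\Phi$ by $-\Phi$ gives $\ell_*(-a)\le0$.

Each $\Pi_x$ contains three vectors of $M_+$ that lie on distinct lines and sum to zero. If $\ell_*$ is quadratic, the two inequalities make it vanish at all three. If it is linear, its three nonnegative values sum to zero. In either case it vanishes on $\Pi_x$. These planes have dense union, contradicting $\ell_*\ne0$.

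*The laws differ by a dilation.* Since $\ell$ is a nonzero polynomial, $\mu_1-\mu_0$ has full support. Theorem 2(c) now shows that $\gamma$ is saturated by $\pm|x|^3$, so it preserves rays. The two laws therefore have the same distribution of directions.

Write $\mu_j=N(b_j,\Sigma_j)$. Comparing half-space probabilities gives

$$\frac{v^\top b_0}{\sqrt{v^\top\Sigma_0v}}=\frac{v^\top b_1}{\sqrt{v^\top\Sigma_1v}}\qquad(v\ne0).$$

If $b_0\ne0$, this forces $b_1=cb_0$ with $c>0$, and then $\Sigma_1=c^2\Sigma_0$. If $b_0=0$, then $b_1=0$. The directional densities are then proportional to $(v^\top\Sigma_j^{-1}v)^{-d/2}$, giving the same conclusion.

Finally, let $\Omega=\operatorname{Cov}(g)\succ0$. Proportionality of the matrices $P_j\Omega P_j$ implies that of $(\Omega^{1/2}P_j\Omega^{1/2})^2$. Taking positive square roots gives $P_1\propto P_0$. The converse is immediate. ∎

## SUPPLEMENT C: PROOF OF THEOREM 4

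### C.1 The upper bound

Put $N=d(d+1)/2$. By a union bound, it suffices to show that $N+1$ specified pairs $(x_i,Ax_i)$ all turn and share a saturating function with probability zero.

By Theorem 1(ii), that function can be taken to be a cubic form. Almost surely, quadratic forms are determined by their values at $x_1,\dots,x_N$. Equation (4) therefore leaves at most one candidate cubic after the first $N$ pairs. Conditional on those pairs, Lemma 2 gives probability zero to the last pair turning and being saturated by this candidate. ∎

### C.2 A cubic with many maxima

Let $G=(\mathbb Z/m\mathbb Z)^4$, with generators $e_1,\dots,e_4$, and define

$$\mathcal I=\{1,2,3,4\}\times(\mathbb Z/m\mathbb Z)\times\{0,\pm e_1,\dots,\pm e_4\},\qquad \mathcal J=\mathcal I\sqcup\binom{\mathcal I}{2}.$$

Then $|\mathcal I|=36m$ and $\mathbb C^{\mathcal J}\cong\mathbb R^d$. Assign frequencies by

$$\lambda_{(i,t,\delta)}=te_i+\delta,\qquad \lambda_{\{v,w\}}=-\lambda_v-\lambda_w.$$

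Negating $t$ and $\delta$ induces an involution $j\mapsto j^*$ with $\lambda_{j^*}=-\lambda_j$. Put $G_1=\langle e_1,e_2\rangle$ and $G_2=\langle e_3,e_4\rangle$. The frequency set $\Lambda$ contains both subgroups and their translates by each $e_i$.

Start with $q_0(z)=\sum_{\{v,w\}}z_vz_wz_{\{v,w\}}$. Write a nonnegative unit vector as $(s\xi,\sqrt{1-s^2}\,\nu)$, where $\xi$ and $\nu$ are unit vectors indexed by $\mathcal I$ and its pairs. Wherever $q_0>0$,

$$q_0=s^2\sqrt{1-s^2}\,\Big(\frac{1-\sum_v\xi_v^4}{2}\Big)^{1/2}\langle\nu,\widehat\xi\rangle,$$

where $\widehat\xi$ is the normalization of $(\xi_v\xi_w)_{\{v,w\}}$. The unique maximum has $s^2=2/3$, constant $\xi$, and $\nu=\widehat\xi$. Its coordinates are positive. It is nondegenerate, since each factor loses quadratically when its condition is violated.

Let $q_1$ be the sum of all cubic monomials $z_iz_jz_k$ with $\lambda_i+\lambda_j+\lambda_k=0$, allowing repeated indices. For small $\varepsilon>0$, the polynomial $q=q_0+\varepsilon q_1$ still has a unique maximizer $u$ among nonnegative unit vectors, and $u$ is positive and nondegenerate. Symmetry gives $u_{j^*}=u_j$. Rescale $q$ so that $q(u)=1$, and put $\Phi=\operatorname{Re}q$.

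The maximizers of $\Phi$ on the complex unit sphere are the vectors $(u_j\vartheta_j)$ with $|\vartheta_j|=1$ and $\vartheta_i\vartheta_j\vartheta_k=1$ for every zero-sum triple. The phase at an index of frequency zero is a cube root of unity. After division by this phase, $\vartheta$ depends only on frequency and satisfies

$$\vartheta(\alpha+\beta)=\vartheta(\alpha)\vartheta(\beta)\quad\text{whenever }\alpha,\beta,\alpha+\beta\in\Lambda.$$

It is therefore a character on each axis. It agrees with the resulting character of $G$ on $\lambda(\mathcal I)$, and then on $\Lambda$. The maximizers are thus exactly

$$\omega u_\chi,\qquad \omega^3=1,\qquad (u_\chi)_j=u_j\chi(\lambda_j),$$

where $\chi$ ranges over the $n=m^4$ characters of $G$.

These maxima are nondegenerate. In modulus and phase coordinates the Hessian is block diagonal, and its modulus block is negative definite. Its phase block is a negative weighted sum of squares of the monomials' phase increments. A null vector would give a curve of maximizers, although there are only $3n$.

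On each plane $\Pi_\chi=\mathbb Cu_\chi$, we have $\Phi(\zeta u_\chi)=\operatorname{Re}\zeta^3$.

### C.3 The planes impose independent conditions

For a plane $\Pi$, let $E(\Pi)$ be the span of the real cubics $\langle a,x\rangle\langle b,x\rangle\langle w,x\rangle$, with $a,b\in\Pi$ and $w\in\mathbb R^d$. In the Frobenius inner product on symmetric tensors, a cubic is orthogonal to $E(\Pi)$ exactly when its gradient vanishes on $\Pi$.

**Lemma 3.** *The sum of the spaces $E(\Pi_\chi)$ is direct.*

*Proof.* Complexify, using independent variables $X_j=u_jz_j$ and $Y_j=u_j\bar z_{j^*}$. The linear forms associated with $\Pi_\chi$ are spanned by $\ell_\chi(X)$ and $\ell_\chi(Y)$, where $\ell_\chi(X)=\sum_j\bar\chi(\lambda_j)X_j$. Separate a linear relation by bidegree. By symmetry, it suffices to treat bidegrees $(2,1)$ and $(3,0)$.

A relation in bidegree $(2,1)$ has the form

$$\sum_\chi\big[2\ell_\chi(X)w_\chi(X)\ell_\chi(Y)+\ell_\chi(X)^2w'_\chi(Y)\big]=0, \tag{5}$$

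with linear forms $w_\chi,w'_\chi$. Fix $\sigma\in G$, set $\phi(j)=\sum_\chi w_{\chi,j}\bar\chi(\sigma-\lambda_j)$, and define $\phi'$ from $w'$ in the same way. Differentiating (5) in $X_i,X_j,Y_k$ gives

$$\phi(i)+\phi(j)+\phi'(k)=0\quad\text{whenever }\lambda_i+\lambda_j+\lambda_k=\sigma. \tag{6}$$

Since $G_1+G_2=G$, any index can be completed to such a triple. Hence $\phi$ and $\phi'$ depend only on frequency.

Write $\sigma=\sigma_1+\sigma_2$ with $\sigma_i\in G_i$. For $\alpha\in G_1$ and $\delta\in\{0,e_1,e_2\}$,

$$\phi(\alpha)+\phi(\sigma_1-\delta-\alpha)=-\phi'(\sigma_2+\delta).$$

Subtracting shows that $\phi(\beta)-\phi(\beta-\delta)$ is constant over $\beta\in G_1$. Its sum over $G_1$ is zero, so it vanishes. Thus $\phi$ is constant on $G_1$, and likewise on $G_2$. Equation (6) now gives $\phi'\equiv-2\phi(0)$, and then $\phi\equiv\phi(0)$.

This holds for every $\sigma$. Fourier inversion gives $w_\chi=c_\chi\ell_\chi$ and $w'_\chi=-2c_\chi\ell_\chi$ for scalars $c_\chi$, so every summand of (5) vanishes.

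In bidegree $(3,0)$, the relation $\sum_\chi\ell_\chi^2w_\chi=0$ gives (6) with $\phi'=\phi$. The same argument yields $\phi=0$, so every $w_\chi$ is zero. ∎

### C.4 An open set of sharp samples

Define the orthogonal involution $(\kappa z)_j=\bar z_{j^*}$, and take

$$P_0=I,\qquad P_1=(3I+\kappa)/4.$$

The eigenvalues of $P_1$ are $1$ and $1/2$. Since $\kappa(\zeta u_\chi)=\bar\zeta u_\chi$, this matrix halves the imaginary coordinate on each $\Pi_\chi$.

Let $x_\chi=(\sqrt7+2\sqrt3\,i)u_\chi$. The coordinates of $x_\chi$ and $P_1x_\chi$ have distinct arguments in $(0,\pi/3)$, and

$$(\sqrt7+\sqrt3\,i)^3-(\sqrt7+2\sqrt3\,i)^3=27\sqrt7>0.$$

Each pair therefore turns, and $K_\chi=K_{x_\chi,P_1x_\chi}$ equals $\Phi$ on $\Pi_\chi$. Their gradients agree at the three maximizers in this plane. Being quadratic, the gradients agree throughout it. Hence $\Phi-K_\chi\perp E(\Pi_\chi)$.

Now perturb the $x_\chi$ independently to $x'_\chi$. The pairs $(x'_\chi,P_1x'_\chi)$ still turn, and their planes $\Pi'_\chi$ and forms $K'_\chi$ vary continuously. By Lemma 3, the linear system

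$$\Phi'-K'_\chi\perp E(\Pi'_\chi)\quad\text{for all }\chi$$

has full row rank at the original configuration, and therefore nearby. It has a cubic solution $\Phi'$ that tends to $\Phi$ as the perturbation tends to zero.

On the sphere, $\Phi'$ has a critical point of value one near each of the $3n$ maximizers of $\Phi$. For small perturbations, nondegeneracy makes these points maxima on fixed neighborhoods, while $\Phi'<1$ outside those neighborhoods. Since $\Phi'$ is odd, $|\Phi'|\le|x|^3$. Thus $\Phi'\in\mathcal F_3(\infty)$. It agrees with $K'_\chi$ on each plane and so saturates every perturbed pair.

The sharp turning configurations therefore contain a nonempty open subset of $(\mathbb R^d)^n$, which has positive Gaussian probability. ∎
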